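\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathrm I}
\newcommand{\II}{\mathrm{II}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Spike count correlation of neural oscillators with common drive:\\ all window lengths, and the long-window limit at any noise strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spike count correlation of two identical phase oscillators driven by white noises with correlation $c$. The phase-resetting curve (PRC) is analytic and vanishes at the spike. For weak noise of amplitude $\sigma$ and $0\le c\le c_0<1$, we obtain an explicit formula whose error is $O(c\sigma^2)$ uniformly over all counting windows $T$. It shows that the canonical Type I and Type II models exchange rank repeatedly, and for the last time at $T\asymp\sigma^{-2}$. In the limit of long windows we also remove the weak-noise assumption. An exact identity shows that more phase coincidence means less spike count correlation. The Type I correlation gain always exceeds $24\pi^2/\Gamma(1/3)^6=0.6408\ldots$, and this bound is sharp. As a result, Type I pairs are more correlated than Type II pairs over long windows at every noise strength when $0<c\le0.64$.
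\end{abstract}

\section{Introduction}

Neurons that share part of their input tend to have correlated spike counts, and these correlations affect how accurately a population can represent a stimulus~\cite{zohary}. How much of the input correlation reaches the output depends on the dynamics of the cells~\cite{rocha} and on the length of time over which spikes are counted. For oscillators, the dynamics are summarized by the PRC. Which PRCs transfer correlation best, and over which timescales?

Studies of the phase difference found that Type II oscillators, whose PRC changes sign, are synchronized more strongly by common noise than Type I oscillators, whose PRC does not~\cite{galan,marella}. Barreiro, Shea-Brown and Thilo~\cite{BST} considered the correlation coefficient
\[
\rho_T=\frac{\Cov(n_1,n_2)}{\sqrt{\Var(n_1)\Var(n_2)}}
\]
of the spike counts in a window of length $T$, and found the opposite ranking for long windows. For the PRCs
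\begin{equation}\label{family}
Z_\alpha(\theta)=-\alpha\sin\theta+(1-\alpha)(1-\cos\theta),\qquad 0\le\alpha\le1,
\end{equation}
they used a linear response ansatz, for small input correlation $c$, to derive
\begin{equation}\label{old}
\rho_\infty\approx cS,\qquad S=S_0+O(\sigma^2),\qquad S_0=\frac{2(1-\alpha)^2}{3-6\alpha+4\alpha^2}.
\end{equation}
Here $\sigma$ is the noise amplitude. They showed that $S=0$ for Type II ($\alpha=1$), and found numerically that $S$ stays near $2/3$ for Type I ($\alpha=0$). The switch in ranking as $T$ varies was observed in simulations. Conductance-based models were examined in~\cite{BTS}, and the quadratic integrate-and-fire model in~\cite{vilela}.

The closest later work is that of Abouzeid and Ermentrout~\cite{AE}. By a formal expansion in weak noise they found the leading term of $\rho_T$, for general $c$, in two cases: $T=\infty$, and $T$ at most one period. They left the intermediate windows open, and the switch takes place in that range.

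We first treat $T=\infty$ at arbitrary noise strength. We replace the linear response ansatz by two-sided bounds, and give an exact relation between $\rho_\infty$ and phase coincidence (Theorem~\ref{t:long}). We then prove that Type I exceeds Type II at every noise strength for $0<c\le0.64$, and at weak noise for all $0<c<1$ (Theorem~\ref{t:types}). Next we prove our main result, Theorem~\ref{t:main}. For weak noise and $c$ bounded away from $1$, it gives $\rho_T$ for a general PRC with an error that is uniform over $0<T\le\infty$. It contains the approximation $\rho_\infty\approx cS_0$ and both formulas of~\cite{AE} as limiting cases. Finally, we use it to locate the switch (Theorem~\ref{t:switch}).

\section{Oscillator models and measures of correlation}

\subsection{Phase equations}

As in~\cite{BST}, the phases obey the Stratonovich equations
\[
d\theta_i=\omega\,dt+\sigma Z(\theta_i)\circ dW_i,\qquad i=1,2,
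\]
where $\omega,\sigma>0$ and $W_1,W_2$ are standard Brownian motions with correlation $c$. We take $0\le c<1$ unless stated otherwise. A spike occurs when $\theta_i$ reaches a multiple of $2\pi$, and the pair is in its stationary state.

\emph{Throughout, $Z$ is real analytic, has minimal period $2\pi$, and satisfies $Z(0)=0$.} Type I means $Z=1-\cos\theta$, and Type II means $Z=-\sin\theta$.

Let $\langle Z^2\rangle$ be the mean of $Z^2$ over a period. Measuring phase in cycles and time in noiseless periods gives
\begin{equation}\label{sde}
d\theta_i=dt+\sqrt\eps\,z(\theta_i)\circ dW_i,\qquad
\eps=\frac{\sigma^2\langle Z^2\rangle}{2\pi\omega},\qquad
z(\theta)=\frac{Z(2\pi\theta)}{\langle Z^2\rangle^{1/2}}.
\end{equation}
We work in these units, so the phases live on $\TT=\mathbb R/\mathbb Z$ and a window $T$ has length $t=\omega T/2\pi$. We write $\{y\}$ for the fractional part of $y$, $|y|_\TT$ for its distance to $\mathbb Z$, and $\xi$ for a standard normal variable. Integrals without limits are over $\TT$.

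The weak-noise results involve
\begin{equation}\label{Pdef}
h(d)=\int z(\theta)z(\theta+d)\,d\theta,\qquad
1-r=\Big(\int\frac{1}{1-ch}\Big)^{-1},\qquad
P=\frac{1-r}{1-ch}.
\end{equation}
The function $P$ is the limiting density of the phase difference found in~\cite{nakao,marella}, and $r=c\int hP$ is the long-window correlation found in~\cite{AE}. Put $P_k=\int P(y)\cos(2\pi ky)\,dy$. For the family \eqref{family} we have $h(d)=S_0+(1-S_0)\cos2\pi d$. Then $P$ is a Poisson kernel, and for $c>0$
\begin{equation}\label{poisson}
1-r=\sqrt{(1-c)(1+c-2cS_0)},\qquad P_k=\lambda^k,\qquad
\lambda+\frac1\lambda=\frac{2(1-cS_0)}{c(1-S_0)},\quad 0<\lambda<1.
\end{equation}

\subsection{Spike counts and the mean-return-time phase}

Let $L$ be the generator of one oscillator and $\nu$ its firing rate. We use the coordinate in which the drift is constant. This is the mean-return-time phase of~\cite{schwabedal,cao}. The following facts are proved in the Appendix.

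\begin{lemma}\label{l:basic}
Let $\eps>0$ and $|c|<1$.
\begin{enumerate}
\item[(a)] The single oscillator and the pair have unique stationary laws, with smooth densities $p$ and $p_c$, and converge to them in total variation. Integers are crossed only upward, and each spike train is a renewal process.
\item[(b)] There is a smooth $\phi$ with $\phi'>0$, $\phi(0)=0$, $\phi(\theta+1)=\phi(\theta)+1$ and $L\phi=\nu$. Moreover $\phi'(0)=p(0)=\nu$.
\item[(c)] As $\eps\to0$, $\nu=1+O(\eps^2)$, and $p$ and $\phi'$ equal $1+O(\eps)$ in each $C^k$.
\end{enumerate}
\end{lemma}

By It\^o's formula, $x_i=\phi(\theta_i)$ satisfies
\begin{equation}\label{xeq}
dx_i=\nu\,dt+g(x_i)\,dW_i,\qquad g\circ\phi=\sqrt\eps\,z\phi',\qquad g(0)=0.
\end{equation}
Let $m$ and $m_c$ be the single and joint stationary densities in these coordinates, so that $m(0)=1$. Put $V=\E g^2$. For small $\eps$ we have $g=\sqrt\eps\,(z+O(\eps))$ in each $C^k$, and $V=\eps+O(\eps^2)$.

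The count $n_i=\lfloor x_i(t)\rfloor-\lfloor x_i(0)\rfloor$ differs by at most $1$ from $\nu t+\int_0^tg(x_i)\,dW_i$. Hence $\Var(n_i)/t\to V$ and
\begin{equation}\label{rhoinf}
\rho_\infty:=\lim_{T\to\infty}\rho_T=\frac{c\,\E[g(x_1)g(x_2)]}{V}.
\end{equation}
By renewal theory $V=\nu\,CV^2$, where $CV$ is the coefficient of variation of the interspike interval.

\section{Correlation over long windows}

\subsection{Beyond linear response}

Define the \emph{coincidence factor}
\[
\mathcal C=\frac{\int z^2\phi'\,p_c(\theta,\theta)\,d\theta}{\int z^2\phi'\,p(\theta)^2\,d\theta}
=\frac{\int g^2\,m_c(x,x)\,dx}{\int g^2\,m(x)^2\,dx}.
\]
It compares the density of equal phases with its value for independent cells, using a weight that does not depend on $c$.

\begin{theorem}\label{t:long}
\begin{enumerate}
\item[(a)] For every $\eps>0$ and $0<T\le\infty$, there are $s_j\ge0$ with $\sum s_j\le1$ such that $\rho_T=\sum_{j\ge1}s_jc^j$ for $|c|<1$. Writing $S_T=s_1$, we have for $0\le c<1$
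\[
cS_T\le\rho_T\le cS_T+c^2(1-S_T).
\]
The gain $S_\infty=(\E g)^2/V$ is the quantity $S$ of~\cite{BST}.
\item[(b)] For every $\eps>0$ and $0\le c<1$,
\[
1-\rho_\infty=(1-c)\,\mathcal C.
\]
\item[(c)] As $\eps\to0$, $1-\rho_\infty=(1-r)(1+O(\eps))$, uniformly over $0\le c<1$.
\end{enumerate}
\end{theorem}

Part (a) is an application of Mehler's formula. Expansions of neuronal correlations in powers of $c$ appear in~\cite{hong,deniz}.

\begin{proof}
(a) Let $F$ be a square integrable functional of one phase path after time $0$. Start the two phases independently with law $p$ at time $-s$, and let $F_s(W)$ be the conditional mean of $F$ given the driving noise. Mehler's formula~\cite[Ch.~4]{janson} gives
\[
\E[F(\theta_1)F(\theta_2)]=\E[F_s(W_1)F_s(W_2)]=\sum_{j\ge0}c^j\,\E[(F_s^{(j)})^2],
\]
where $F_s^{(j)}$ is the projection of $F_s$ on the $j$th Wiener chaos. The coefficients are nonnegative and independent of $c$. The first is $(\E F)^2$, and their sum is at most $\E F^2$.

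As $s\to\infty$ the left side tends to its stationary value, by Lemma~\ref{l:basic}(a). The products are uniformly integrable because their marginals are fixed. Along a subsequence every coefficient converges, so the stationary value has an expansion with the same properties. For $T<\infty$ take $F$ to be the spike count. For $T=\infty$ take $F=g(x(0))$ and use \eqref{rhoinf}. The bounds follow.

Adding a mean $\mu$ to the white noise adds the drift $\mu g$ to \eqref{xeq}, so the rate becomes $\nu+\mu\E_\mu g$. The stationary law is weakly continuous at $\mu=0$, by compactness and uniqueness. Thus $d\nu/d\mu=\E g$. In the original units, $(\E g)^2/V$ is therefore $\sigma^2(d\nu/d\mu)^2/(\nu\,CV^2)$, the expression in~\cite{BST}.

(b) The difference $D=x_2-x_1$ is a martingale with $d\langle D\rangle=a(x_1,D)\,dt$, where
\[
a(x,d)=(1-c)\big(g(x)^2+g(x+d)^2\big)+c\big(g(x+d)-g(x)\big)^2.
\]
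By \eqref{rhoinf}, $\E a=2V(1-\rho_\infty)$. Stationarity gives $\E[af''(D)]=0$ for every smooth $f$ on $\TT$. So the law of $D$ modulo $1$, weighted by $a$, is uniform:
\begin{equation}\label{level}
\int a(x,d)\,m_c(x,x+d)\,dx=2V(1-\rho_\infty)\qquad\text{for every }d.
\end{equation}
At $d=0$ this reads $(1-c)\int g^2m_c(x,x)\,dx=V(1-\rho_\infty)$. The case $c=0$ shows that $V=\int g^2m^2$, and (b) follows.

(c) Put $\bar a(d)=\int a(x,d)\,dx$ and $\ell=(1-c+|d|_\TT^2)^{1/2}$. Since $z$ has minimal period $1$, we have $1-h\asymp|d|_\TT^2$ and hence $1-ch\asymp\ell^2$. The expansion of $g$ gives
\[
\bar a=2\eps(1-ch)(1+O(\eps)),\qquad |\partial_x^i\partial_d^ja|\le C\eps\,\ell^{2-j}\quad(i+j\le2).
\]
So the periodic function $b(x,d)=\int_0^x(a(y,d)/\bar a(d)-1)\,dy$ satisfies $|\partial_x^i\partial_d^jb|\le C\ell^{-j}$ for $i+j\le2$. The generator of $(x_1,D)$ is
\[
\nu\partial_x+\tfrac12g^2\partial_x^2+g(x)\big(cg(x+d)-g(x)\big)\partial_x\partial_d+\tfrac12a\,\partial_d^2.
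\]
Its last three coefficients are $O(\eps)$, $O(\eps\ell)$ and $O(\eps\ell^2)$. Applying it to $b$ and taking expectations gives $\E[a/\bar a]=1+O(\eps)$. On the other hand, \eqref{level} gives
\[
\E[a/\bar a]=2V(1-\rho_\infty)\int\frac1{\bar a}=(1+O(\eps))\,\frac{1-\rho_\infty}{1-r}.\qedhere
\]
\end{proof}

Part (b) links the findings of~\cite{galan,marella} and of~\cite{BST}. At a fixed $c$, ranking any two models by $\mathcal C$ is exactly the reverse of ranking them by $\rho_\infty$. Its weak-noise counterpart, $1-r=(1-c)P(0)$, can be read from the formulas in~\cite{AE}.

\subsection{Type I vs.\ Type II at every noise strength}

Let $S_*=24\pi^2/\Gamma(1/3)^6=0.6408\ldots$

\begin{theorem}\label{t:types}
For all $\omega,\sigma>0$,
\[
S_*<S^\I_\infty<\tfrac{12}{17},\qquad \rho^\II_\infty\le c^2,
\]
and $S^\I_\infty\to S_*$ as $\sigma^2/\omega\to\infty$. Consequently $\rho_\infty^\I>\rho_\infty^\II$ whenever $0<c\le S_*$, even if the two pairs have different $\omega$ and $\sigma$. If $\sigma^2/\omega$ is below an absolute constant for both pairs, this inequality holds for all $0<c<1$.
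\end{theorem}

\begin{proof}
\emph{Type II.} Here $z(\theta+\frac12)=-z(\theta)$, so $(\theta_1,\theta_2+\frac12)$ is a stationary solution driven by $(W_1,-W_2)$. The shift changes $n_2$ by at most $1$. Thus $\rho_\infty$ is even in $c$, and Theorem~\ref{t:long}(a) gives $\rho_\infty^\II\le c^2$.

\emph{An integral formula for Type I.} In the original units, substitute $y=-\frac\omega2\cot(\theta/2)$ and rescale $y$ and time. This gives the quadratic integrate-and-fire model
\[
dy=(\eta+y^2)\,dt+\sqrt2\,dW,\qquad \eta=(\omega/\sigma^2)^{2/3},
\]
and leaves $S_\infty$ unchanged. The bounded solution of $Q'+(\eta+y^2)Q=1$ is
\[
Q(y)=\int_0^\infty\exp\big(-\eta s-sy^2+s^2y-s^3/3\big)\,ds.
\]
The backward and forward equations give $dx/dy=\nu Q(y)$ and the stationary density $\nu Q(-y)$. Hence $g=\sqrt2\,\nu Q$, and
\[
S_\infty^\I=\frac{I_2^2}{I_1I_3},\qquad I_j=\int_{\mathbb R}Q(y)^{j-1}Q(-y)\,dy.
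\]
Here $I_1=1/\nu$ and $2I_3$ are the mean and variance of the passage time from $-\infty$ to $\infty$. At $\eta=0$ these are known to be $\Gamma(1/3)^2/3^{1/3}$ and one third of its square~\cite{sigeti,LLB}.

Insert the formula for $Q$ and perform the Gaussian integral over $y$. The exponent simplifies by the identity
\[
\frac{(s_1^2+s_2^2-s_3^2)^2}{4s}-\frac{s_1^3+s_2^3+s_3^3}{3}
=-\frac{s^3}{12}+\frac{s_1s_2(s-s_1)(s-s_2)}{s},\qquad s=s_1+s_2+s_3.
\]
With $d\pi_\eta=\sqrt{\pi/s}\;e^{-\eta s-s^3/12}\,ds$ on $(0,\infty)$, the result is
\[
I_1=\int_0^\infty d\pi_\eta,\qquad I_2=\int_0^\infty s\,d\pi_\eta,\qquad
I_3=\frac12\int_0^\infty s^2\,\E\big[e^{s^3U_1U_2/16}\big]\,d\pi_\eta.
\]
Here $U_i=4u_i(1-u_i)$, with $u_i=s_i/s$ taken independent and uniform on $[0,1]$. We have replaced the triangle $u_1+u_2\le1$ by half the square, using the symmetry $(u_1,u_2)\mapsto(1-u_1,1-u_2)$. At $\eta=0$ we get $I_2=2\pi/\sqrt3$, and so $I_2^2/(I_1I_3)=6I_2^2/I_1^3=S_*$. Monotone convergence gives the stated limit.

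\emph{Comparison of two series.} Write $I_2^2$ and $I_1I_3$ as double integrals in the variables $sv$ and $s(1-v)$, and expand the exponentials. This gives
\[
S^\I_\infty=\frac23\,\frac{\sum_{n\ge0}A_nJ_n(\eta)}{\sum_{n\ge0}B_nJ_n(\eta)},\qquad
J_n(\eta)=\frac1{n!}\int_0^\infty s^2\Big(\frac{s^3}{16}\Big)^ne^{-\eta s-s^3/12}\,ds.
\]
The number $A_n$ is the $n$th moment of $4v(1-v)$ with $v\sim\mathrm{Beta}(\frac32,\frac32)$. The number $B_n$ is the $n$th moment of $4v(1-v)+v^3U_1U_2$ with an independent $v\sim\mathrm{Beta}(\frac52,\frac12)$. In terms of rising factorials,
\[
A_n=\frac{(3/2)_n}{(2)_n},\qquad
B_n=\sum_{j=0}^n\binom nj4^{n-j}\,\frac{(5/2)_{n+2j}\,(1/2)_{n-j}}{(3)_{2n+j}}\Big(\frac{j!}{(3/2)_j}\Big)^2.
\]
To four decimals, these rational numbers are
\[
\begin{array}{c|cccccccc}
n&0&1&2&3&4&5&6&7\\\hline
A_n&1&.7500&.6250&.5469&.4922&.4512&.4189&.3928\\
B_n&1&.7083&.5934&.5366&.5073&.4940&.4913&.4966
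\end{array}
\]
The sequence $A_n$ decreases. The sequence $B_n$ is log-convex, being a moment sequence, so it increases from $n=6$ on. Hence $B_n/A_n\ge B_6/A_5>1.08$ for $n\ge5$, while $B_n/A_n<1.04$ for $n\le4$. The ratio has the unique minimum $B_1/A_1=17/18$, which proves $S^\I_\infty<12/17$.

Put $\kappa=2/(3S_*)=1.0403\ldots$ Then $\kappa A_n-B_n$ is positive for $n\le4$ and negative for $n\ge5$. Also $\sum(\kappa A_n-B_n)J_n(0)=0$, by the value at $\eta=0$. For $\eta>0$, the ratio $e_n=J_n(\eta)/J_n(0)$ is the mean of $e^{-\eta s}$ when $s^3/12$ is Gamma distributed with shape $n+1$. It therefore decreases strictly with $n$, and
\[
\sum_n(\kappa A_n-B_n)J_n(\eta)=\sum_n(\kappa A_n-B_n)J_n(0)(e_n-e_5)>0.
\]
This is the inequality $S_\infty^\I>S_*$.

\emph{The ranking.} For $0<c\le S_*$, Theorem~\ref{t:long}(a) gives $\rho^\I_\infty>cS_*\ge c^2\ge\rho^\II_\infty$. For $c\ge S_*$, \eqref{poisson} gives $(1-r^\II)/(1-r^\I)=\sqrt{(1+c)/(1-c/3)}>1.4$, and Theorem~\ref{t:long}(c) completes the proof.
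\end{proof}

\section{Correlation over finite windows}

\subsection{A formula for all window lengths}

For $\tau>0$ and $u\in\mathbb R$, define
\begin{equation}\label{R}
R(\tau,u)=\frac{r\tau+2\sum_{k\ge1}P_kw_k}{\tau+2\sum_{k\ge1}w_k},\qquad
w_k=\frac{1-e^{-k^2\tau}\cos ku}{k^2}.
\end{equation}
Set $R=r$ when $\tau=\infty$.

\begin{theorem}\label{t:main}
For each $c_0<1$ there are $C,\eps_0>0$, depending only on $Z$ and $c_0$, such that
\[
\sup_{0<T\le\infty}\Big|\rho_T-R\big(\tfrac12\sigma^2\langle Z^2\rangle T,\ \omega T\big)\Big|\le C\,c\,\eps
\]
whenever $0\le c\le c_0$ and $\eps=\sigma^2\langle Z^2\rangle/(2\pi\omega)\le\eps_0$.
\end{theorem}

The limits $\tau\to\infty$, and $\tau\to0$ with $0<u<2\pi$, are the two formulas of~\cite{AE}. Because the error carries a factor $c$, the theorem also determines the gain $S_T$ to within $O(\eps)$ for every $T$.

The proof rests on an exact expression for the covariance and on two estimates. Let $\beta(y)=\{y\}(1-\{y\})$. Let $\chi$ be the smooth periodic solution of $L\chi=g^2-V$ with $\chi(0)=0$, where $L$ is now written in the coordinate $x$. Evaluating this equation at an extremum of $\chi'$ shows that $\|\chi\|_\infty=O(\eps)$.

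\begin{lemma}\label{l:cov}
Let $q=m_c(0,\cdot)-m$. For all $\eps,t>0$,
\[
\Cov(n_1,n_2)=\rho_\infty Vt+\int(\beta+\chi)\big(e^{tL^*}q-q\big).
\]
\end{lemma}

\begin{proof}
We condition on a spike of the first cell, as in~\cite{deniz}. Let $L_c$ be the generator of the pair and $N_1$ the counting process of the first cell, so that $d\{x_1\}=dx_1-dN_1$. For smooth periodic $f$, It\^o's formula for $\{x_1\}f(x_2)$ and stationarity give
\[
\E\int_0^tf(x_2)\,dN_1=t\iint_{[0,1]^2}m_c\,L_c\big(xf(y)\big)\,dx\,dy=\nu t\int m_c(0,y)f(y)\,dy.
\]
The last step is an integration by parts, using $L_c^*m_c=0$ and $g(0)=g(1)=0$. So at a spike of cell 1, cell 2 has the probability density $m_c(0,\cdot)$. In particular, simultaneous spikes do not occur.

Let $\E_*$ refer to a single oscillator started with this density, and let $N(s)$ be its count up to time $s$. Count the pairs of spikes according to which comes first. The strong Markov property and symmetry give $\E[n_1n_2]=2\nu\int_0^t\E_*N(s)\,ds$. Since $\E_*N(s)=\nu s+\E_*[\{x(0)\}-\{x(s)\}]$,
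\[
\Cov(n_1,n_2)=2\nu\int_0^t\E_*\big[\{x(0)\}-\{x(s)\}\big]\,ds.
\]
Now apply It\^o's formula to $\beta+\chi$. The jumps of $\{x\}$ from $1$ to $0$ do not change $\beta$, so
\[
\E_*\big[(\beta+\chi)(x(t))-(\beta+\chi)(x(0))\big]=\int_0^t\big(\nu-2\nu\,\E_*\{x(s)\}-V\big)\,ds.
\]
The covariance thus equals the left side plus a constant multiple of $t$. Letting $t\to\infty$ identifies the constant as $\rho_\infty V$. Finally, $m$ may be subtracted from the initial density because $e^{tL^*}m=m$.
\end{proof}

The two estimates are proved in the Appendix.

\begin{lemma}\label{l:density}
For $0\le c\le c_0$ and small $\eps$,
\[
p_c(\theta_1,\theta_2)-p(\theta_1)p(\theta_2)=P(\theta_2-\theta_1)-1+O(c\eps)
\]
in each $C^k(\TT^2)$.
\end{lemma}

\begin{lemma}\label{l:var}
Let $\mathcal F(s,v)=v+\E\beta(s+\sqrt v\,\xi)$. For small $\eps$ and all $t>0$,
\[
\Var(n_1)\ge\beta(\nu t),\qquad |\Var(n_1)-\mathcal F(t,\eps t)|\le C\eps(1+\eps t).
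\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:density}, Lemma~\ref{l:basic}(c) and \eqref{rhoinf},
\begin{equation}\label{qest}
q=P-1+O(c\eps)\ \text{ in }C^4,\qquad \|q\|_{C^4}\le Cc,\qquad \rho_\infty=r+O(c\eps).
\end{equation}
This settles $T=\infty$. For finite $T$, put $\tau=2\pi^2\eps t=\frac12\sigma^2\langle Z^2\rangle T$ and $u=2\pi t=\omega T$.

\emph{Averaging the evolution.} Let $G_t=\exp(t(-\partial_x+\frac\eps2\partial_x^2))$ and $\delta_t=|t|_\TT+\eps t$. Then $\|G_tw-w\|_\infty\le C\delta_t\|w\|_{C^2}$ for every $w$. Put
\[
K_t(x)=\int_0^t\big(z(x-s)^2-1\big)\,ds,\qquad \tilde q_t=G_tq+\tfrac\eps2(K_t\,G_tq)''.
\]
Since $\int z^2=1$, we have $\|K_t\|_{C^4}\le C|t|_\TT$. Also $(\partial_t+\partial_x)K_t=z^2-1$, and
\[
L^*w=-w'+\tfrac\eps2(z^2w)''+O(\eps^2\|w\|_{C^2}).
\]
It follows that $(\partial_t-L^*)\tilde q_t=O(c\eps^2)$ uniformly in $t$, with $\tilde q_0=q$. The semigroup $e^{tL^*}$ is a contraction on $L^1$, so Duhamel's formula gives $\|e^{tL^*}q-G_tq\|_{L^1}\le Cc\eps\delta_t$.

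Combining this with Lemma~\ref{l:cov}, \eqref{qest} and $\chi=O(\eps)$, we get
\begin{equation}\label{covest}
\Cov(n_1,n_2)=\mathcal N+O(c\eps\delta_t),\qquad \mathcal N=r\eps t+\int\beta\,(G_tP-P).
\end{equation}
Write $\mathcal F=\mathcal F(t,\eps t)$. The expansion $\beta(y)=\sum_{k\ge1}(1-\cos2\pi ky)/(\pi^2k^2)$ shows that $2\pi^2\mathcal N$ and $2\pi^2\mathcal F$ are the numerator and denominator of \eqref{R}. Since $|r|+\sum|P_k|\le Cc$ and $w_k\le\tau+2\pi^2|t|_\TT^2$,
\begin{equation}\label{Nbound}
|\mathcal N|\le Cc\,(|t|_\TT^2+\eps t).
\end{equation}

\emph{Taking the ratio.} Some care is needed because the variance is small near whole periods. Let $\Psi(d,v)=\E|d+\sqrt v\,\xi|-|d|\ge0$. The second derivative of $\beta(y)+y^2$ consists of point masses of size $2$ at the integers, so
\begin{equation}\label{Fsum}
\mathcal F(s,v)=\beta(s)+\sum_{n\in\mathbb Z}\Psi(s-n,v).
\end{equation}
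Thus $\mathcal F$ is at least each of $|t|_\TT/2$, $\sqrt{2\eps t/\pi}-|t|_\TT$ and $\eps t$. Hence
\[
\mathcal F\ge\Lambda/C,\qquad \Lambda=|t|_\TT+\sqrt{\eps t}+\eps t.
\]

Suppose first that $t\le\eps$. Then $\mathcal N$ and the covariance are $O(c\eps t)$, while $\mathcal F$ and the variance are at least $t/4$. So both $\rho_T$ and $R$ are $O(c\eps)$.

Suppose next that $t\ge\eps$. Then $\Var(n_1)\ge\Lambda/C$. For $t\le\frac12$ this follows from the first bound of Lemma~\ref{l:var}, since $\Lambda\le3t$. For $t\ge\frac12$ it follows from the second, since $\eps(1+\eps t)\le C\sqrt\eps\,\Lambda$. By \eqref{covest}, \eqref{Nbound} and Lemma~\ref{l:var},
\[
\Big|\rho_T-\frac{\mathcal N}{\mathcal F}\Big|\le Cc\eps\left(\frac{\delta_t}{\Lambda}+\frac{(|t|_\TT^2+\eps t)(1+\eps t)}{\Lambda^2}\right)\le Cc\eps.\qedhere
\]
\end{proof}

\subsection{Where the ranking switches}

Give a Type I pair and a Type II pair the same $\omega$, $\sigma$ and $c$, and let
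\[
T_{\rm last}=\sup\{T:\rho_T^\II\ge\rho_T^\I\}.
\]

\begin{theorem}\label{t:switch}
Fix $0<c<1$. There are $\kappa_1,\kappa_2>0$, depending only on $c$, such that the following hold for all sufficiently small $\sigma^2/\omega$.
\begin{enumerate}
\item[(a)] For $0<T\le\kappa_1/\sigma^2$, we have $\rho_T^\I>\rho_T^\II$ when $\omega T$ is an even multiple of $\pi$, and $\rho_T^\I<\rho_T^\II$ when it is an odd multiple of $\pi$.
\item[(b)] For $T\ge\kappa_2/\sigma^2$, we have $\rho_T^\I>\rho_T^\II$.
\end{enumerate}
In particular $T_{\rm last}\asymp\sigma^{-2}$, and the number of switches is at least a constant multiple of $\omega/\sigma^2$. Moreover, if $c>0$ and $\sigma^2/\omega$ are both below an absolute constant, then
\[
2.6\le\sigma^2T_{\rm last}\le2.7.
\]
\end{theorem}

\begin{proof}
Put $\tau=\sigma^2T/4$ and $u=\omega T$. By Theorem~\ref{t:main},
\[
\rho_T^\I-\rho_T^\II=R^\I(3\tau,u)-R^\II(\tau,u)+O(c\sigma^2/\omega),
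\]
where $S_0=\frac23$ for Type I and $S_0=0$ for Type II.

(a) As $\tau\to0$, $R(\tau,\pi)\to8\pi^{-2}\sum_{k\text{ odd}}\lambda^k/k^2$. By \eqref{poisson}, $\lambda^\II>\lambda^\I$. This proves the claim at odd multiples of $\pi$.

At $u=0$, the denominator of \eqref{R} is $\int_0^\tau\sum_{k\in\mathbb Z}e^{-k^2s}\,ds\sim2\sqrt{\pi\tau}$. The numerator is asymptotic to $(r+P(0)-1)\tau=cP(0)\tau$. Since $P(0)=(1-r)/(1-c)$,
\[
R^\I(3\tau,0)-R^\II(\tau,0)\sim\frac{c\sqrt\tau}{2\sqrt{\pi(1-c)}}\big(\sqrt{3-c}-\sqrt{1+c}\,\big)>0.
\]
For $\omega T\ge2\pi$ we have $\tau\ge\sigma^2/\omega$, so this term dominates the error. This proves the claim at even multiples.

(b) We have $R(\tau,u)=r+O(1/\tau)$ uniformly in $u$, and $r^\I>r^\II$ by \eqref{poisson}.

For the last assertion, note that $R$ is a weighted mean of $r,P_1,P_2,\dots$ As $c\to0$ we have $r=cS_0+O(c^2)$, $P_1=c(1-S_0)/2+O(c^2)$, and $P_k=O(c^2)$ uniformly in $k\ge2$. So $R/c=H+O(c)$ uniformly in $(\tau,u)$, where
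\[
H(\tau,u)=\frac{S_0\tau+(1-S_0)(1-e^{-\tau}\cos u)}{\tau+\pi^2/3-2\sum_{k\ge1}k^{-2}e^{-k^2\tau}\cos ku}.
\]
Let $E(\tau)=2\sum_{k\ge2}k^{-2}e^{-k^2\tau}$. The bounds $H^\II(\tau,u)<0.306$ and $H^\I(3\tau,u)>0.309$ hold for every $u$ provided that, respectively,
\begin{align*}
0.306\big(\tau+\tfrac{\pi^2}3-E(\tau)\big)-1-0.388\,e^{-\tau}&>0,\\
1.073\,\tau+\tfrac13-0.309\big(\tfrac{\pi^2}3+E(3\tau)\big)-0.285\,e^{-3\tau}&>0.
\end{align*}
Both left sides increase with $\tau$, and both exceed $0.003$ at $\tau=0.675$. This gives $\sigma^2T_{\rm last}\le2.7$.

On the other hand, $H^\II(0.65,\pi)=0.307\ldots$ exceeds $H^\I(1.95,\pi)=0.304\ldots$ This inequality persists for $\tau$ in an interval to the right of $0.65$. For small $\sigma^2/\omega$, that interval contains a window with $\omega T$ an odd multiple of $\pi$. Hence $\sigma^2T_{\rm last}\ge2.6$.
\end{proof}

\section{Summary and discussion}

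For pairs of identical phase oscillators with correlated white noise inputs, we have shown the following.
\begin{enumerate}
\item For weak noise and $c\le c_0<1$, formula \eqref{R} gives the spike count correlation at every window length, with error $O(c\sigma^2/\omega)$.
\item At every noise strength, linear response gives a lower bound on $\rho_T$ with error at most $c^2$, and $1-\rho_\infty=(1-c)\,\mathcal C$.
\item Over long windows, Type I pairs transfer more than $64\%$ of the input correlation at every noise strength, while the Type II correlation is at most $c^2$.
\item For fixed $0<c<1$ and weak noise, the ranking of the two types alternates before it settles. When $c$ is also small, it settles at a window between $2.6/\sigma^2$ and $2.7/\sigma^2$.
\end{enumerate}

The second result accounts for the opposite rankings in the earlier literature. A cell can gain a cycle on its partner only by passing through a state of equal phases, and in that state only the private noise can separate the two. The variance of $n_1-n_2$ therefore grows in proportion to the weighted density of equal phases. The fourth result shows that, for a downstream circuit counting over a few periods, the position of the window length within the cycle can decide which type appears more correlated.

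Two cases are not settled here. We have not proved that $\rho^\I_\infty>\rho^\II_\infty$ when $c>S_*$ and the noise is not weak. We also do not control the constant in Theorem~\ref{t:main} as $c_0\to1$, although Theorem~\ref{t:long}(c) is uniform in $c$ at $T=\infty$.

\section{Appendix}

Write $Y=\partial_1+\partial_2$ and $X_i=z(\theta_i)\partial_i$. The generator of \eqref{sde} is
\[
L_c=Y+\eps\mathcal A,\qquad \mathcal A=\tfrac12(X_1^2+X_2^2)+cX_1X_2.
\]
Repeated brackets of $X_i$ with $Y$ give $z^{(k)}(\theta_i)\partial_i$. Since $z$ is analytic and not identically zero, the parabolic H\"ormander condition holds everywhere.

\subsection{A single oscillator: proof of Lemma~\ref{l:basic}}

By H\"ormander's theorem~\cite{hormander}, the transition and stationary densities are smooth. Choose $\theta_*$ with $z(\theta_*)\ne0$. With the noises replaced by controls, each phase reaches $\theta_*$ within unit time under zero control, and can then be held there. By the support theorem~\cite{SV}, $(\theta_*,\theta_*)$ is in the support of the time-one law from every starting point. Continuity of the densities and compactness now give Doeblin's condition. This yields uniqueness and exponential convergence. It also shows that $Lf=f_0$ has a periodic solution for every smooth centered $f_0$, and the solution is smooth by hypoellipticity.

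Since $z(0)=0$, the It\^o equation has the form $d\theta=(1+\theta b_s)\,ds+\theta b'_s\,dW$ with bounded processes $b,b'$. By variation of constants, $\theta(0)\ge0$ implies $\theta(s)>0$ for $s>0$. So integers are crossed only upward, and the strong Markov property gives the renewal structure. By the support theorem and compactness, the probability of a spike within time $2$ is bounded below. The intervals therefore have exponential tails, and $\nu>0$.

The rate is the mean It\^o drift, $\nu=1+\frac\eps2\int zz'p$. Hence $L\phi=\nu$ has a solution with $\phi(\theta)-\theta$ periodic and $\phi(0)=0$. This equation and the stationary flux equation read
\begin{equation}\label{odes}
\phi'+\tfrac\eps2z(z\phi')'=\nu,\qquad p-\tfrac\eps2z(zp)'=\nu.
\end{equation}
Thus $\phi'(0)=p(0)=\nu$. At a zero of $\phi'$ we would have $\phi''>0$. A periodic function cannot have zeros that are all of this kind, so $\phi'>0$.

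For (c), let $f$ be $\phi'$ or $p$. Differentiate \eqref{odes} $j\le k$ times and evaluate at a maximum of $|f^{(j)}|$, where $f^{(j+1)}=0$. This gives $\|f\|_{C^k}\le\nu+C_k\eps\|f\|_{C^k}$. So $f$ is bounded in each $C^k$ for small $\eps$, and \eqref{odes} gives $f=\nu+O(\eps)=1+O(\eps)$. Since $\int zz'=0$, it follows that $\nu=1+O(\eps^2)$. \qed

\subsection{The joint density: proof of Lemma~\ref{l:density}}

Let $\|\cdot\|_k$ be the norm of $H^k(\TT^2)$. Put $\en v=\|v\|_0+\|X_1v\|_0+\|X_2v\|_0$, and let $\en\cdot'$ be the dual norm with respect to the $L^2$ pairing. We use H\"ormander's inequality~\cite[\S3]{hormander}: under the bracket condition there are $\delta,C>0$ such that, for smooth $v$,
\begin{equation}\label{horm}
\|v\|_\delta\le C\big(\en v+\en{Yv}'\big).
\end{equation}
The constants depend only on $Y,X_1,X_2$, and hence not on $\eps$ or $c$. This way of obtaining estimates that are uniform in weak noise is used in~\cite{BL}.

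The case $c=0$ is immediate. For $c>0$, the function $U=(p_c-p\otimes p)/c$ has mean zero and satisfies
\begin{equation}\label{Ueq}
YU=\eps(\mathcal A^*U+f),\qquad f=(zp)'\otimes(zp)'.
\end{equation}
By Lemma~\ref{l:basic}(c), $f=z'\otimes z'+O(\eps)$ in each $H^k$.

Let $v$ be a derivative of $U$ of order at most $k$. Derivatives commute with $Y$. Commuting them through $\mathcal A^*$ gives
\[
Yv=\eps\big(\mathcal A^*v+X_1^*f_1+X_2^*f_2+f_0\big),\qquad \|f_i\|_0\le C(1+\|U\|_k).
\]
Pair this equation with $v$. The left side vanishes, and
\[
\langle\mathcal A^*v,v\rangle\le-\tfrac{1-c_0}2\sum_i\|X_iv\|_0^2+C\|v\|_0\sum_i\|X_iv\|_0.
\]
Hence $\en v\le C(1+\|U\|_k)$. The equation then gives the same bound for $\en{Yv}'$. By \eqref{horm}, $\|U\|_{k+\delta}\le C(1+\|U\|_k)$. Interpolation yields, for every $k$,
\[
\|U\|_k\le C_kM,\qquad M=1+\|U\|_0.
\]

Let $\Pi$ denote averaging along the flow of $Y$. It projects onto functions of $d=\theta_2-\theta_1$. By Fourier series and \eqref{Ueq},
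\[
\|U-\Pi U\|_k\le\|YU\|_k\le C_k\eps M.
\]
A direct computation gives $\Pi\mathcal A\psi=(1-ch)\psi''$ for functions $\psi(d)$, and $\Pi(z'\otimes z')=-h''$. Applying $\Pi$ to \eqref{Ueq} therefore gives
\[
\big((1-ch)\,\Pi U\big)''=h''+O(\eps M)\qquad\text{in each }H^k.
\]
Without the error term, the solution with mean zero is $(P-1)/c$, which is bounded in each $H^k$ uniformly for $0<c\le c_0$. The operator $\psi\mapsto((1-ch)\psi)''$ has a uniformly bounded inverse on functions of mean zero, as one sees by integrating twice. So $U=(P-1)/c+O(\eps M)$ in each $H^k$. The case $k=0$ shows that $M$ is bounded for small $\eps$. Sobolev embedding finishes the proof. \qed

\subsection{The count variance: proof of Lemma~\ref{l:var}}

\emph{One interval.} Let $\mathsf T$ be the time for $\theta$ to pass from $0$ to $1$. For small $\eps$ the It\^o drift is at least $\frac12$ and the diffusion coefficient is bounded. So all moments of $\mathsf T$ are bounded uniformly in $\eps$. By the Burkholder--Davis--Gundy inequality, $\sup_{s\le\mathsf T\vee1}|\theta(s)-s|=O(\sqrt\eps)$ in every $L^j$.

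The function $\hat z=z\mathbf 1_{[0,1]}$ is Lipschitz on $\mathbb R$. By the same inequality,
\[
\int_0^{\mathsf T}z(\theta(s))\,dW-\int_0^1z(s)\,dW=\int_0^{\mathsf T\vee1}\big(\hat z(\theta(s))-\hat z(s)\big)\,dW=O(\sqrt\eps)
\]
in every $L^j$. Evaluating the It\^o equation at time $\mathsf T$ gives $\mathsf T=1+\sqrt\eps\,\xi+O(\eps)$, with $\xi=-\int_0^1z\,dW$. Put $\gamma=CV$, so that $\gamma^2=V/\nu=\eps+O(\eps^2)$. The standardized interval $\zeta=(\nu\mathsf T-1)/\gamma$ then satisfies
\begin{equation}\label{couple}
\zeta=\xi+O(\sqrt\eps)\qquad\text{in every }L^j.
\end{equation}

\emph{Sums of intervals.} Let $\Sigma_n=n^{-1/2}(\zeta_1+\dots+\zeta_n)$ for independent copies of $\zeta$. We claim that, for $a\ge0$,
\begin{equation}\label{stein}
\big|\E(\pm\Sigma_n-a)_+-\E(\xi-a)_+\big|\le\frac{C\sqrt{\eps/n}}{1+a^4}.
\end{equation}
We use Stein's method and treat the plus sign; the other is identical. The bounded solution of $f'(y)-yf(y)=(y-a)_+-\E(\xi-a)_+$ has $\|f''\|_\infty\le2$~\cite[Lemma~2.4]{CGS}. For $y<a$ it equals
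\[
-\E(\xi-a)_+\int_0^\infty e^{ys-s^2/2}\,ds,
\]
so $|f''(y)|\le C(1+a^2)e^{-3a^2/8}$ when $y\le a/2$. Together these bounds give $|f''(y)|\le C(1+y^4)/(1+a^4)$ for almost every $y$.

Put $\Sigma'=\Sigma_n-\zeta_1/\sqrt n$, and define
\[
\tilde f(y)=f(\Sigma'+y)-f(\Sigma')-yf'(\Sigma'),\qquad
\Phi(y)=\tilde f'(y/\sqrt n)-\sqrt n\,y\,\tilde f(y/\sqrt n).
\]
By exchangeability, $\E\zeta=0$ and $\E\zeta^2=1$, the difference in \eqref{stein} equals $\E\Phi(\zeta_1)$. Couple $\xi$ to $\zeta_1$ as in \eqref{couple}, independently of $\Sigma'$. Gaussian integration by parts gives $\E\Phi(\xi)=0$. Taylor's formula gives
\[
|\Phi'(y)|\le\frac{C(1+y^6)(1+\Sigma'^4)}{\sqrt n\,(1+a^4)}.
\]
Since $\E\Sigma'^4\le C$, the claim follows from \eqref{couple}.

\emph{The renewal sum.} Let $s=\nu t$. The sum of $n$ intervals, multiplied by $\nu$, is $n+\gamma\sqrt n\,\Sigma_n$. Counting pairs of spikes in the stationary renewal process gives $\E n_1^2=s+2\sum_{n\ge1}\E(s-n-\gamma\sqrt n\,\Sigma_n)_+$. Since $\beta(s)=s+2\sum_{n\ge1}(s-n)_+-s^2$,
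\[
\Var(n_1)=\beta(s)+\sum_{n\ge1}\big(\E|s-n-\gamma\sqrt n\,\Sigma_n|-|s-n|\big).
\]
Each summand is nonnegative by Jensen's inequality, which proves the first assertion of the lemma.

For $n\in\mathbb Z$, put $a_n=|s-n|/(\gamma\sqrt{n\vee s})$. For $n\ge1$ the summand is $2\gamma\sqrt n\,\E(\pm\Sigma_n-a)_+$, with $a=|s-n|/(\gamma\sqrt n)\ge a_n$. By \eqref{stein}, it equals $\Psi(s-n,\gamma^2n)+O(\eps/(1+a_n^4))$. For $n\le0$ we may add the terms $\Psi(s-n,0)=0$. The derivative of $\Psi(d,v)$ with respect to $\sqrt v$ is $\sqrt{2/\pi}\,e^{-d^2/2v}$, so
\[
|\Psi(s-n,\gamma^2n_+)-\Psi(s-n,\gamma^2s)|\le\gamma\,|\sqrt{n_+}-\sqrt s\,|\,e^{-a_n^2/2}\le\gamma^2a_ne^{-a_n^2/2}.
\]
Also $2\gamma^2a_n^2\ge\min(|s-n|^2/s,\,|s-n|)$, and hence $\sum_n(1+a_n^4)^{-1}\le C(1+\gamma\sqrt s)$. Comparing with \eqref{Fsum}, we obtain
\[
\Var(n_1)=\mathcal F(\nu t,\gamma^2\nu t)+O\big(\eps(1+\sqrt{\eps t})\big).
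\]
Because $\beta$ is $1$-Lipschitz, replacing $(\nu t,\gamma^2\nu t)$ by $(t,\eps t)$ changes $\mathcal F$ by $O(\eps^2t+\eps\sqrt{\eps t})$. The total error is $O(\eps(1+\eps t))$. \qed

\end{document}
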